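# Disentangling Causal Effects of Binary Treatments under Latent Gaussian Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments are often tested in combination, while decisions concern one treatment at a time. Jeunen et al. (2022) recover single-treatment effects from observational data and joint interventions for continuous variables with additive Gaussian noise. They also show that a causal link between treatments defeats this. We ask what happens when the same equations are thresholded, so that treatments and outcome are binary. Without links among the $K$ treatments, we determine exactly which joint trial arms identify single-treatment effects in every model: at least one from each of the $2^{K-1}$ pairs of opposite treatment combinations. With links, thresholding generically removes the obstruction. For arbitrary treatment equations and almost every noise correlation and outcome equation, observational data and the randomisation of *any one* non-empty set of treatments determine the whole model. This includes the unknown causal graph and the effects of treatments that were never randomised.

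## 1 Introduction

Many causal questions involve several yes-or-no decisions and a yes-or-no result. A patient receives some of several drugs and recovers or not, or a customer sees some of several campaigns and buys or not. A factorial trial tells us what happens when all treatments are fixed. It does not tell us what happens when one is fixed and the others are chosen as usual, because that choice may respond to the fixed treatment and to unobserved confounders.

Jeunen et al. (2022) call this the problem of disentangling interventions. They solve it for continuous additive noise models (ANMs) with correlated Gaussian noise, provided that treatments do not cause one another. They also give two counterexamples: an unrestricted model with binary variables, and a Gaussian ANM with a link $X_1\to X_2$. Their medical application is based on the International Stroke Trial, whose discrete treatments they replace by simulated continuous doses.

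We keep their equations and their Gaussian noise, but threshold every variable. One might expect this to make disentangling harder. We show that it generically makes disentangling possible even with links between treatments. Our main contributions are:

1. Counterexamples, including one in which confounding is invisible in all but two arms of a factorial trial. (§3.1)
2. A necessary and sufficient condition on the joint arms for disentangling in every model without links between treatments. (§3.2)
3. A proof that, generically, any one intervention set identifies the entire model and its graph. When the causal order is known, we also determine the number of joint arms needed to within one. (§3.3)

## 2 Related Work

**Disentangling and combining interventions:** Saengkyongam and Silva (2020) recover joint effects in Gaussian ANMs from $K$ single-variable experiments, and leave discrete variables to future work. Elahi et al. (2024) extend Jeunen et al. to linked treatments. They use the joint intervention and, for each treatment, an intervention that contains its parents. For an unknown graph of bounded degree they use polylogarithmically many intervention sets. Kekić et al. (2025) allow discrete variables and arbitrary noise, with an outcome that is additive across treatments, separate confounders and $K$ experiments. Our model class is not nested with these. It allows all interactions and shared confounding, and one intervention set generically suffices.

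**Threshold models:** Probit systems with an endogenous binary regressor go back to Heckman (1978). Han and Vytlacil (2017) and Chernozhukov et al. (2024) prove global identification for one treatment with an instrument. Dolgikh and Potanin (2026) treat sequential probit systems with many equations, using continuous regressors. Kong et al. (2022) treat several continuous causes of a binary outcome through a linear index. We use no regressors or linear indices, and in our general model the observational distribution alone places no restriction on the confounding.

**Gaussian orthant probabilities:** Theorem 1 uses the comparison argument of Plackett (1954) and Slepian (1962). Theorem 2 starts from the differential system of Koyama and Takemura (2015). The functions involved are multiples of unified skew-normal distribution functions, whose permutation ambiguity was noted by Wang et al. (2023). We prove the uniqueness property of these laws that we need (Lemma 2) and claim no novelty for it. The further step is Lemma 3, which recovers the parameters from an *unparametrised* curve. It combines a theorem of Steinmetz (1980) with a uniformisation argument in the style of Eremenko and Rubel (1996). The final dimension count is of the kind used by Sontag (2002).

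## 3 Model Identifiability

A model, or an estimand, is *identified* within a class if every model in the class that yields the same data agrees with it.

**Problem Definition.** A *threshold ANM* has treatments $X\in\{\pm1\}^K$ and an outcome $Y\in\{0,1\}$, with

$$X_i=\operatorname{sign}\big(f_i(X)+U_i\big),\qquad Y=\mathbf 1\{f_Y(X)+U_Y>0\},\qquad U\sim\mathcal N(0,\Sigma).$$

Here $\Sigma$ is a positive definite correlation matrix, and $f_i,f_Y$ are real functions on $\{\pm1\}^K$. The causal graph has an edge $j\to i$ when $f_i$ depends on $x_j$, and it must be acyclic. Following Jeunen et al., we call the model *symmetric* if there are no such edges. We write $\rho_i=\operatorname{Corr}(U_i,U_Y)$. Observed covariates are handled by conditioning: every result applies within a covariate stratum, and both the equations and $\Sigma$ may vary between strata.

An *arm* is an intervention $\mathrm{do}(X_S=a)$ with $\emptyset\ne S\subseteq[K]$. It is *joint* if $S=[K]$. It *covers* the cells $x\in\{\pm1\}^K$ with $x_S=a$. A *design* is a set of arms, and $D$ denotes the set of cells it covers. The *data* are the distributions of $(X,Y)$ under observation and in each arm. The single-treatment effects are

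$$\tau_i=\mathbb E[Y\mid \mathrm{do}(X_i=1)]-\mathbb E[Y\mid \mathrm{do}(X_i=-1)].$$

Put $T=-U_Y$, and for $B\subseteq[K]$ define

$$F_x^B(t)=\mathsf P\big(-x_iU_i\le x_if_i(x)\text{ for all }i\in B,\ \ T\le t\big),\qquad F_x=F_x^{[K]}.$$

These functions have positive derivatives, and $F_x^\emptyset=\Phi$ is the standard normal distribution function. Acyclicity gives

$$\mathsf P\big(X_B=x_B,\,Y=1\mid \mathrm{do}(X_{B^c}=x_{B^c})\big)=F_x^B\big(f_Y(x)\big).\tag{1}$$

Dropping the event $Y=1$ gives $F_x^B(\infty)$.

### 3.1 Unidentifiability for Incomplete Designs

The *unconfounded twin* of a model keeps the treatment equations and the law of their noise, sets $\rho=0$, and chooses $\tilde f_Y$ so that $\Phi(\tilde f_Y(x))=\mathsf P(Y=1\mid X=x)$. The two models have the same observational distribution.

For example, let $K=2$, let $f_1=f_2=f_Y=0$, and let all correlations equal $1/2$. The arcsine formula for Gaussian orthants gives the following values of $\mathbb E[Y\mid\mathrm{do}(X=x)]$.

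| | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ | $\tau_1=\tau_2$ |
|---|---|---|---|---|---|
| Model | 1/2 | 1/2 | 1/2 | 1/2 | 0 |
| Twin | 3/4 | 1/2 | 1/2 | 1/4 | 1/4 |

A trial of one drug against the other cannot tell whether both work or neither does. The same thing happens for every $K$.

**Proposition 1 (Confounding can hide in all but two arms).** *Fix constants $f_1,\dots,f_K$ and any $\Sigma$ with all $\rho_i\neq0$, and let $s=\operatorname{sign}\rho$. For some $f_Y$, the model and its twin agree in every joint arm other than $\pm s$, and disagree on every $\tau_i$.*

Randomising a proper subset of the treatments can miss the confounding altogether.

**Proposition 2 (Confounding can hide from a proper intervention set).** *For every $\emptyset\ne S\subsetneq[K]$, some symmetric model agrees with its twin in every arm on $S$, and disagrees with it on $\mathbb E[Y\mid\mathrm{do}(X=x)]$ for every $x$.*

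### 3.2 Identifiability for Symmetric Threshold ANMs

For joint arms, Proposition 1 describes the only obstruction.

**Theorem 1 (Identifiability of disentangled effects in symmetric threshold models).** *For a design of joint arms, within the class of symmetric threshold ANMs, the following are equivalent:*

1. *For every $x\in\{\pm1\}^K$, the set $D$ contains $x$ or $-x$.*
2. *Every model is identified.*
3. *For some $i$, the effect $\tau_i$ is identified in every model.*

Thus exactly $2^{K-1}$ joint arms are needed. The idea is that two candidate vectors $\rho$ and $\tilde\rho$ are always separated by the arm whose signs match $\tilde\rho-\rho$, and also by its opposite. All proofs are in the appendix.

### 3.3 Identifiability for General Threshold ANMs

Consider a continuous ANM with $X_1=U_1$ and $X_2=f_2(X_1)+U_2$. Replacing $(f_2(x_1),U_2)$ by $(f_2(x_1)+bx_1,\,U_2-bU_1)$ preserves both the observational and the joint-interventional data. This is the mechanism behind the second counterexample of Jeunen et al., and it is present for every choice of functions.

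After thresholding, the causal link sees only the sign of $U_1$, whereas confounding also acts through its size. An outcome that is correlated with the noise can reveal the difference.

Let $v_A=\operatorname{Var}(U_Y\mid U_A)$ for $A\subseteq[K]$. Call $\Sigma$ *generic* if $v_A/v_{A'}$ is irrational whenever $A\ne A'$. Each ratio is a non-constant rational function of $\Sigma$, so almost every $\Sigma$ is generic. Call $D$ *unaliased* if no product $x_ix_j$ with $i\ne j$ is constant on $D$.

**Theorem 2 (Generic identifiability of threshold models with causal dependencies between treatments).** *Fix any design, any acyclic treatment equations $f_1,\dots,f_K$, and a generic $\Sigma$. For all $f_Y\in\mathbb R^{2^K}$ outside a Lebesgue-null set, the following hold.*

- *(a) If $D=\{\pm1\}^K$, the model is identified among all threshold ANMs, whatever their graph.*
- *(b) If $D$ is unaliased and $|D|>K(K+1)/2$, the model is identified among threshold ANMs that share a given causal order with it.*
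- *(c) If the model is symmetric, $D$ is unaliased and $|D|>K$, it is identified among symmetric threshold ANMs.*

*Conversely, for a design of joint arms, almost no model in class (b) is identified if $|D|<K(K+1)/2$, and almost no model in class (c) is identified if $|D|<K$.*

For joint arms, the proof needs only that the $v_A$ are distinct. The theorem has three notable consequences.

- **Any one intervention set suffices.** The arms on any non-empty $S$ cover every cell. Randomising a single treatment therefore identifies the effects of all the others, alone or in any combination.
- **A factorial trial reveals the graph.** It cuts every link between treatments and records only the outcome. Together with observational data, it still determines all those links and their directions.
- **One arm can suffice.** The arm $\mathrm{do}(X_1=1)$ covers an unaliased set of $2^{K-1}$ cells. It satisfies (c) for $K\ge3$ and (b) for $K\ge5$.

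To prove the theorem, we note that a covered cell reveals one point on the plane curve $t\mapsto(F_x(t),F_x^{B}(t))$, where $B$ is the set of treatments left free. Unless the arm is joint, the value of $t$ is not revealed. We show that the curve nevertheless determines $\Sigma$ up to relabelling. All but finitely many rival matrices therefore give curves that meet the true ones in isolated points. A dimension count then shows that they generically miss one of the observed points.

## 4 Methodology

Each regime is a multinomial experiment whose probabilities are given by (1). Let $n_r(x,y)$ be the counts in regime $r$, and let $B_r$ be its free treatments, with $B_r=[K]$ under observation. Pooling the regimes, as Saengkyongam and Silva and Jeunen et al. do, gives the log-likelihood

$$\sum_{r,x}\Big[n_r(x,1)\log F_x^{B_r}(f_Y(x))+n_r(x,0)\log\big(F_x^{B_r}(\infty)-F_x^{B_r}(f_Y(x))\big)\Big].$$

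Suppose that the true model is identified, that each regime receives a non-vanishing share of the sample, and that we maximise over a compact subset of the model class containing the truth. Then the maximiser is consistent. Indeed, the fitted cell probabilities converge to the true ones, so every limit point of the estimates yields the true data. Substituting into (1) and summing over cells estimates the effect of any intervention. Our results are theoretical, and we report no experiments.

## 5 Conclusions & Future Work

Binary treatments can be disentangled under latent Gaussian confounding. Without links between treatments, a suitable half of the factorial is necessary and sufficient in the worst case, while $K+1$ unaliased joint arms suffice generically. With links, one intervention set generically determines the whole model.

The last conclusion relies on the Gaussian shape of the noise and on the presence of confounding. At $\rho=0$, joint arms say nothing about the links, so estimation should be expected to be difficult nearby. Quantifying this is open. So are the boundary cases of exactly $K$ or $K(K+1)/2$ joint arms, and the extension to other noise families.

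# Appendix

We use Plackett's identity: the derivative of a non-degenerate Gaussian distribution function with respect to the $(i,j)$ covariance, $i\neq j$, equals its mixed derivative in arguments $i$ and $j$. In particular, it is strictly positive. Tildes mark a second model.

## A Proofs of Propositions 1 and 2: Unidentifiability for Incomplete Designs

**Proof of Proposition 1.** Let $p_x=\mathsf P(X=x)>0$ and $g_x(t)=\mathsf P(X=x\mid T=t)$. Given $T=t$, we have $U_i\sim\mathcal N(-\rho_it,1-\rho_i^2)$. Hence $g_s(t)\to1$ as $t\to-\infty$, and $g_{-s}(t)\to1$ as $t\to\infty$. For $x\ne\pm s$, it follows that $g_x\to0$ at both ends. Therefore

$$F_x(t)-p_x\Phi(t)=\int_{-\infty}^t(g_x-p_x)\,d\Phi=-\int_t^\infty(g_x-p_x)\,d\Phi$$

is negative for very negative $t$ and positive for very large $t$. Let $f_Y(x)$ be a root. Then $\tilde f_Y(x)=f_Y(x)$, so the model and its twin agree in arm $x$.

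Fix $f_Y(-s)$ arbitrarily and let $t=f_Y(s)$ vary. Let $s'$ be $s$ with coordinate $i$ flipped. Since the model is symmetric, $F_s^{[K]\setminus\{i\}}=F_s+F_{s'}$. By (1), the only part of $\tau_i-\tilde\tau_i$ that depends on $t$ is

$$s_i\big[F_{s'}(t)-p_{s'}F_s(t)/p_s\big].$$

Its derivative is $s_i\Phi'(t)[g_{s'}(t)-p_{s'}g_s(t)/p_s]$, and the bracket tends to $-p_{s'}/p_s$ as $t\to-\infty$. So all $K$ differences $\tau_i-\tilde\tau_i$ are strictly monotone on a common half-line. Choose $t$ there, avoiding their at most $K$ zeros. ∎

**Proof of Proposition 2.** Put $B=S^c$ and fix $j\in B$. With $T,\varepsilon_1,\dots,\varepsilon_K$ independent and standard normal, let

$$X_j=\operatorname{sign}(T+\varepsilon_j),\qquad X_i=\operatorname{sign}(T+2\varepsilon_j+\varepsilon_i)\quad(i\in S),$$

and let $X_k=\operatorname{sign}\varepsilon_k$ for the remaining $k$. After rescaling the noise, this is a symmetric threshold ANM.

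Condition on $X_j=1$ and $T=t$. As $t\to\infty$, all $X_i$ with $i\in S$ equal $1$ with probability tending to one. The same holds as $t\to-\infty$, because $X_j=1$ implies $t+2\varepsilon_j>-t$. The case $X_j=-1$ follows by changing all signs. So for every $x$, the function

$$q_x(t)=\mathsf P(X_S=x_S\mid X_B=x_B,T=t)$$

has the same limit, either $0$ or $1$, at both ends. Its average $\bar q_x=\mathsf P(X_S=x_S\mid X_B=x_B)$ lies in $(0,1)$. As above,

$$F_x(t)-\bar q_xF_x^B(t)=\int_{-\infty}^t(q_x-\bar q_x)\,dF_x^B=-\int_t^\infty(q_x-\bar q_x)\,dF_x^B$$

changes sign. Let $t=f_Y(x)$ be a root. In the twin, probability (1) equals $F_x(t)/\bar q_x=F_x^B(t)$, so all arms on $S$ agree.

The twin's value of $\mathbb E[Y\mid\mathrm{do}(X=x)]$ is $F_x^B(t)/F_x^B(\infty)=\mathsf P(T\le t\mid X_j=x_j)$. This differs from $\Phi(t)$ by Plackett's identity, since $\rho_j\ne0$. ∎

## B Proof of Theorem 1: Identifiability in Symmetric Threshold Models

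Clearly 2 implies 3, and Proposition 1 shows that 3 implies 1.

Assume 1, and take two models with the same data. The probability $\mathsf P(X_i=1)=\Phi(f_i)$ determines $f_i$. By Plackett's identity, $\mathsf P(X_i=X_j=1)$ then determines $\Sigma_{ij}$.

Suppose that $\rho\ne\tilde\rho$. By 1, there is $x\in D$ for which the numbers $x_i(\tilde\rho_i-\rho_i)$ are all non-negative or all non-positive. Arm $x$ gives $f_Y(x)=\tilde f_Y(x)=:t$. The segment from $\Sigma$ to $\tilde\Sigma$ consists of positive definite matrices, and $\operatorname{Corr}(-x_iU_i,T)=x_i\rho_i$. Along this segment, $F_x(t)$ has derivative

$$\sum_i x_i(\tilde\rho_i-\rho_i)\,w_i\qquad\text{with all }w_i>0.$$

The derivative has a constant non-zero sign. So $F_x(t)\ne\tilde F_x(t)$, although both equal $\mathsf P(X=x,Y=1)$.

Hence $\Sigma=\tilde\Sigma$. Finally, $f_Y(x)=F_x^{-1}(\mathsf P(X=x,Y=1))$ for every $x$. ∎

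## C Rigidity of Orthant Functions

Let $(Z,T)$ be a non-degenerate Gaussian vector in $\mathbb R^n\times\mathbb R$, with $n\ge0$ and standard normal $Z_i$. In this section $T$ may have any mean and variance. For thresholds $z\in\mathbb R^n$, call $F(t)=\mathsf P(Z\le z,T\le t)$ an *orthant function of dimension $n$*.

For $A\subseteq[n]$ and $j\notin A$, write $Aj=A\cup\{j\}$ and define:

- $m_A$ and $v_A$, the mean and variance of $T$ given $Z_A=z_A$, and $\lambda_A(t)=(t-m_A)/v_A$;
- $p_A(t)$, the density of $(Z_A,T)$ at $(z_A,t)$, so that $p_A'=-\lambda_Ap_A$;
- $W_A(t)=\mathsf P(Z_{A^c}\le z_{A^c}\mid Z_A=z_A,T=t)$, and $V_A=p_AW_A>0$;
- $-c_{A,j}$, the coefficient of $T$ in the regression of $Z_j$ on $(Z_A,T)$.

The partial correlation $r_{j\cdot A}$ of $Z_j$ and $T$ given $Z_A$ satisfies

$$r_{j\cdot A}^2=1-v_{Aj}/v_A,\qquad \operatorname{sign}r_{j\cdot A}=-\operatorname{sign}c_{A,j}.\tag{2}$$

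The function $W_A$ depends on $t$ only through the conditional mean of $Z_{A^c}$. Hence $W_A'=\sum_jc_{A,j}\,\partial W_A/\partial z_j$. Since $p_A\,\partial W_A/\partial z_j=V_{Aj}$, we obtain

$$F'=V_\emptyset,\qquad V_A'=-\lambda_AV_A+\sum_{j\notin A}c_{A,j}V_{Aj}.\tag{3}$$

This is a one-variable form of the system of Koyama and Takemura. For an entire function $G$, put

$$\operatorname{type}(G)=\limsup_{R\to\infty}R^{-2}\log\max_{|t|=R}|G(t)|.$$

**Lemma 1.** *Every orthant function $F$ extends to a transcendental entire function that solves a linear differential equation with rational coefficients. Moreover:*

- *(i) $\operatorname{type}(F)\le1/(2v_{[n]})$.*
- *(ii) If $F=G\circ Q$ with $G$ entire and $Q$ a polynomial, then $\deg Q=1$.*

*Proof.* System (3) is linear with polynomial coefficients, so its solutions are entire. The derivatives $F',F'',\dots$ lie in the finite-dimensional $\mathbb R(t)$-span of the $V_A$, which gives the differential equation. The function $F$ is non-constant and bounded on $\mathbb R$, so it is not a polynomial.

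We have $W_{[n]}=1$ and $W_A'=\sum_jc_{A,j}(p_{Aj}/p_A)W_{Aj}$. The ratio $p_{Aj}/p_A$ is the exponential of a quadratic with leading coefficient $-\frac12(v_{Aj}^{-1}-v_A^{-1})$. By (2), this coefficient is negative whenever $c_{A,j}\ne0$. Integrating along rays from $0$, by downward induction on $A$, gives two bounds:

$$|W_A(t)|\le\exp\Big(\tfrac12\big(v_{[n]}^{-1}-v_A^{-1}\big)|t|^2+O(1+|t|)\Big)\quad\text{on }\mathbb C,$$

and $W_A=O(1)$ on the sectors $|\arg(\pm t)|\le\pi/5$.

Since $F'=p_\emptyset W_\emptyset$, the first bound gives (i). By the second, $F'$ decays like a Gaussian in both sectors. Integrating along circular arcs shows that, as $|t|\to\infty$, $F$ tends uniformly to $0$ in the left sector and to $F(\infty)>0$ in the right sector.

Suppose that $\deg Q=d\ge2$. Some $d$-th root of unity has the form $\omega=-e^{i\psi}$ with $|\psi|\le\pi/3$. Near infinity, write $Q=q^d$ with $q$ conformal. Then $\zeta(t)=q^{-1}(\omega q(t))=\omega t+O(1)$ satisfies $Q\circ\zeta=Q$, and so $F\circ\zeta=F$. Let $t\to\infty$ with $\arg t=-\psi/2$. Eventually $t$ lies in the right sector and $\zeta(t)$ lies in the left sector. This gives $F(\infty)=0$, a contradiction. ∎

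**Lemma 2.** *Suppose that the $2^n$ numbers $v_A$ are distinct. Then:*

- *(i) $\operatorname{type}(F)=1/(2v_{[n]})$.*
- *(ii) Every representation of $F$ as an orthant function of dimension $n$ has the same thresholds and the same correlation matrix of $(Z,T)$, up to a permutation of the coordinates of $Z$.*

*Proof.* We use the following fact twice.

> $(\ast)$ If $\mu$ is a polynomial of degree one, $h$ is rational, and $h'+\mu h$ is constant, then $h=0$.

Indeed, a pole of $h$ would give an uncancelled pole of $h'$, and a non-zero polynomial $h$ would give positive degree.

*Step 1: submodules.* Let $E$ be the $\mathbb R(t)$-vector space with formal basis $(e_A)$ and derivation

$$\partial e_A=-\lambda_Ae_A+\sum_{j\notin A}c_{A,j}e_{Aj}.$$

A *submodule* is a $\partial$-stable subspace. For each *up-set* $\mathcal U$, meaning a family of subsets closed under supersets, $E_{\mathcal U}=\operatorname{span}\{e_A:A\in\mathcal U\}$ is a submodule. We claim that there are no others.

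Adding one set at a time gives a composition series of $E$. It has a one-dimensional factor $\partial e=-\lambda_Ae$ for each $A$. Two such factors are isomorphic only if their $\lambda$'s differ by $h'/h$ for a non-zero rational $h$. Since $h'/h$ vanishes at infinity, the $\lambda$'s must then be equal. So the factors of $E$ are pairwise non-isomorphic.

By the Jordan–Hölder theorem, each submodule $L$ has a well-defined family $\operatorname{supp}L$ of sets indexing its factors. The exact sequence $0\to L_1\cap L_2\to L_1\oplus L_2\to L_1+L_2\to0$ shows that intersections and sums of submodules correspond to intersections and unions of supports. In particular, a submodule is determined by its support.

Suppose that $A\in\operatorname{supp}L$ but $Aj\notin\operatorname{supp}L$. Let $\mathcal U$ consist of all supersets of $A$. The image of $L\cap E_{\mathcal U}$ in $E_{\mathcal U}/E_{\mathcal U\setminus\{A,Aj\}}$ has the single factor $A$. It is therefore spanned by $e_A+he_{Aj}$ for some rational $h$. Stability under $\partial$ gives

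$$h'+(\lambda_A-\lambda_{Aj})h+c_{A,j}=0.$$

By $(\ast)$ we get $c_{A,j}=0$, which contradicts (2). Hence supports are up-sets, and the claim follows.

*Step 2: evaluation.* By (3), the map $e_A\mapsto V_A$ commutes with differentiation. Its kernel is a submodule that does not contain $e_{[n]}$, so the kernel is zero. We may thus identify $E$ with the span of the $V_A$.

The only submodule containing $V_\emptyset=F'$ is $E$. So $V_{[n]}=p_{[n]}$ is a combination of derivatives of $F$ with rational coefficients. Differentiation, addition and multiplication by rational functions do not increase the type. Since $\operatorname{type}(p_{[n]})=1/(2v_{[n]})$, Lemma 1(i) gives (i).

*Step 3: matching subsets.* Take a second representation, with no condition on its parameters. The span of the $2^n$ functions $\tilde V_A$ contains all derivatives of $F$, and hence contains $E$. So they also form a basis of $E$.

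By the Jordan–Hölder theorem, there is a bijection $\sigma$ of subsets with $\tilde\lambda_{\sigma(A)}=\lambda_A$. The $\tilde v_A$ are therefore distinct, and Step 1 applies to both bases. Thus $\sigma$ and its inverse preserve up-sets. So $\sigma$ is an automorphism of the lattice of subsets, and is induced by a permutation of $[n]$. After relabelling, $\tilde\lambda_A=\lambda_A$ and $\tilde E_{\mathcal U}=E_{\mathcal U}$ for all $A$ and $\mathcal U$.

*Step 4: signs.* We show by downward induction on $A$ that $\tilde V_A=\kappa_AV_A$ for a constant $\kappa_A$. Write $\tilde V_A=\sum_{J\supseteq A}h_JV_J$ with rational $h_J$, and apply $d/dt+\lambda_A$. The left side becomes $\sum_j\tilde c_{A,j}\kappa_{Aj}V_{Aj}$, which has constant coefficients. On the right, the coefficient of $V_J$ is

$$h_J'+(\lambda_A-\lambda_J)h_J+\sum_{j\in J\setminus A}c_{J\setminus\{j\},j}\,h_{J\setminus\{j\}}.$$

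For $J=A$ we get $h_A'=0$, so $h_A$ is a constant $\kappa_A$. Induction on $|J|$ and $(\ast)$ then give $h_J=0$ for all $J\supsetneq A$. This completes the downward induction.

The coefficient of $V_{Aj}$ now gives $\kappa_Ac_{A,j}=\kappa_{Aj}\tilde c_{A,j}$. Every $\kappa_A$ is positive, because $V_A$ and $\tilde V_A$ are positive on $\mathbb R$. By (2), all partial correlations $r_{j\cdot A}$ agree in the two representations.

*Step 5: parameters.* The correlations $r_i=r_{i\cdot\emptyset}$ agree and are non-zero. The identity $m_{\{i\}}=m_\emptyset+\sqrt{v_\emptyset}\,r_iz_i$ then determines $z_i$. For $w=\operatorname{Corr}(Z_i,Z_j)$, we have

$$r_{j\cdot\{i\}}\sqrt{1-r_i^2}+r_{i\cdot\{j\}}\sqrt{1-r_j^2}=(r_i+r_j)\sqrt{\frac{1-w}{1+w}}.$$

Since $v_{\{i\}}\ne v_{\{j\}}$, we have $r_i+r_j\ne0$, so this determines $w$. ∎

The next lemma uses the following result.

**Theorem (Steinmetz, 1980).** *Let a transcendental meromorphic function solve a linear differential equation with rational coefficients. If it equals $G\circ Q$, with $G$ meromorphic and $Q$ transcendental entire, then $G$ is rational.*

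**Lemma 3.** *Let $F(t)=\mathsf P(Z\le z,T\le t)$ and $H(t)=\mathsf P(Z_B\le z_B,T\le t)$ with $B\subsetneq[n]$. Suppose that the $v_A$ are distinct and that $v_B/v_{[n]}$ is irrational. Let $\tilde F$ and $\tilde H$ be any orthant functions, with $\tilde F$ of dimension $n$. Suppose that*

$$F=\tilde F\circ h,\qquad H=\tilde H\circ h$$

*for an increasing real-analytic diffeomorphism $h$ of $\mathbb R$. Then $F$ and $\tilde F$ have the same thresholds and correlation matrix, up to a permutation of the coordinates of $Z$.*

*Proof. Step 1: a common parametrisation.* Consider all pairs consisting of a point of $\mathbb C^2$ and an irreducible germ of an analytic curve at that point. Each germ has an injective holomorphic parametrisation by a disc. With these parametrisations as charts, the set of pairs is a disjoint union of Riemann surfaces that project holomorphically to $\mathbb C^2$. These are Weierstrass's analytic configurations; see Weyl (1913). A non-constant holomorphic map $\mathbb C\to\mathbb C^2$ lifts holomorphically to this space, by sending $t$ to the image of its germ at $t$.

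Let $\gamma$ and $\tilde\gamma$ be the lifts of $(F,H)$ and $(\tilde F,\tilde H)$. Near each real point, $h$ extends to a local biholomorphism, so $\gamma=\tilde\gamma\circ h$ on $\mathbb R$. Both lifts therefore land in one connected surface $\mathcal X$.

The surface $\mathcal X$ carries a non-constant holomorphic function, so its universal cover is not the sphere. It receives a non-constant holomorphic map from $\mathbb C$, so by Liouville's theorem its universal cover is not the disc. By uniformisation, the cover is $\mathbb C$.

Lift $\gamma$ and $\tilde\gamma$ to entire functions $Q$ and $\tilde Q$ with $Q(0)=\tilde Q(h(0))$. Uniqueness of lifts gives $Q=\tilde Q\circ h$ on $\mathbb R$. Let $(F_0,H_0)$ be the composite $\mathbb C\to\mathcal X\to\mathbb C^2$. These are entire functions, and

$$F=F_0\circ Q,\qquad H=H_0\circ Q,\qquad \tilde F=F_0\circ\tilde Q.$$

*Step 2: both inner functions are affine.* Suppose that $Q$ is transcendental. By Lemma 1 and Steinmetz's theorem, $F_0$ and $H_0$ are non-constant polynomials. Composing with a polynomial on the outside multiplies the type by its degree. Lemma 2(i), applied to both $F$ and $H$, gives

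$$\frac{v_B}{v_{[n]}}=\frac{\operatorname{type}(F)}{\operatorname{type}(H)}=\frac{\deg F_0}{\deg H_0},$$

which contradicts irrationality. So $Q$ is a polynomial, and it is affine by Lemma 1(ii).

It follows that $F_0$ is transcendental. Steinmetz's theorem applied to $\tilde F$ shows that $\tilde Q$ is a polynomial, and it too is affine by Lemma 1(ii).

Hence $h(t)=at+b$ with $a>0$. Then $F(t)=\mathsf P(\tilde Z\le\tilde z,\,(\tilde T-b)/a\le t)$, and Lemma 2(ii) finishes the proof. ∎

## D Proof of Theorem 2: Identifiability with Causally Dependent Treatments

Let $N=K(K+1)/2$, and let $\mathcal C\subset\mathbb R^N$ be the open set of positive definite correlation matrices. Every rival model is compatible with one of $K!$ causal orders. It suffices to fix the rival's order, which we label $1,\dots,K$. In case (a), it need not be an order of the true model.

*Step 1: rivals are indexed by $\tilde\Sigma$.* For each $\tilde\Sigma\in\mathcal C$, exactly one choice of equations $\tilde f_i(x_{<i})$ reproduces the observational law of $X$. To see this, suppose that the earlier equations have been chosen. As a function of $\tilde f_i(x_{<i})$, the probability of $\{X_{<i}=x_{<i},X_i=1\}$ has positive derivative and rises from $0$ to $\mathsf P(X_{<i}=x_{<i})$. The required value lies strictly between these limits.

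Gaussian orthant probabilities are real-analytic in their thresholds and correlations. By the implicit function theorem, the $\tilde f_i$ are analytic in $\tilde\Sigma$.

Since $\tilde F_x(\infty)=F_x(\infty)$, the map $h_x=\tilde F_x^{-1}\circ F_x$ is an increasing diffeomorphism of $\mathbb R$. It is jointly analytic in $(\tilde\Sigma,t)$. Matching the observational law of $(X,Y)$ forces $\tilde f_Y(x)=h_x(f_Y(x))$.

For each $x\in D$, choose an arm covering $x$, and let $B\subsetneq[K]$ be its free treatments. Define the analytic function

$$\Delta_x(\tilde\Sigma,t)=\tilde F_x^B(h_x(t))-F_x^B(t),$$

which does not depend on $f_Y$. By (1), a rival with the same data satisfies

$$\Delta_x(\tilde\Sigma,f_Y(x))=0\qquad\text{for all }x\in D.\tag{4}$$

*Step 2: identically vanishing equations.* Suppose that $\Delta_x(\tilde\Sigma,\cdot)\equiv0$ for some $x\in D$. Apply Lemma 3 with $Z_i=-x_iU_i$ and $z_i=x_if_i(x)$. If the arm is joint, then $\Phi\circ h_x=\Phi$, so $h_x$ is the identity and Lemma 2 alone suffices. In either case there is a permutation $\nu$ with

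$$x_i\rho_i=x_{\nu(i)}\tilde\rho_{\nu(i)},\qquad x_ix_j\Sigma_{ij}=x_{\nu(i)}x_{\nu(j)}\tilde\Sigma_{\nu(i)\nu(j)},\qquad x_if_i(x)=x_{\nu(i)}\tilde f_{\nu(i)}(x).$$

In particular, $\tilde\Sigma$ belongs to the finite set $\mathcal E$ of matrices obtained from $\Sigma$ by permuting the treatment noises and changing their signs.

Now suppose that $\Delta_x(\tilde\Sigma,\cdot)\equiv0$ for *all* $x\in D$. The numbers $|\rho_i|$ are distinct and non-zero, because $v_\emptyset=1$ and the $v_{\{i\}}=1-\rho_i^2$ are all distinct. So $\nu$ is determined by $|\tilde\rho_{\nu(i)}|=|\rho_i|$ and does not depend on $x$. Then $x_ix_{\nu(i)}=\tilde\rho_{\nu(i)}/\rho_i$ is constant on $D$. In all three cases $D$ is unaliased, so $\nu$ is the identity.

Hence $\tilde\Sigma=\Sigma$, and $\tilde f_i=f_i$ on $D$. In case (a), $D$ contains every cell. In cases (b) and (c), the two models share an order, so the uniqueness in Step 1 gives $\tilde f_i=f_i$ everywhere. Each $h_x$ is then the identity, and the rival is the true model.

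*Step 3: all other rivals require $f_Y$ to lie in a null set.* Consider a rival that satisfies (4) and differs from the true model.

First let $\tilde\Sigma\in\mathcal E$. By Step 2, some $\Delta_x(\tilde\Sigma,\cdot)$ is a non-zero analytic function. By (4), $f_Y(x)$ lies in its countable zero set. There are finitely many pairs $(\tilde\Sigma,x)$, so this confines $f_Y$ to a null set.

Now let $\tilde\Sigma\notin\mathcal E$. By Step 2, no $\Delta_x(\tilde\Sigma,\cdot)$ vanishes identically, so each zero in (4) has finite order. Thus $(\tilde\Sigma,f_Y|_D)$ belongs to one of the countably many sets

$$\mathcal Z_k=\big\{(\tilde\Sigma,t)\in\mathcal C\times\mathbb R^D:\ \partial_t^{k_x}\Delta_x(\tilde\Sigma,t_x)=0\ne\partial_t^{k_x+1}\Delta_x(\tilde\Sigma,t_x)\ \text{ for all }x\in D\big\},$$

where $k\in\{0,1,2,\dots\}^D$. The Jacobian of the defining equations with respect to $t$ is diagonal and invertible. So each non-empty $\mathcal Z_k$ is an $N$-dimensional submanifold. When $|D|>N$, its projection to $\mathbb R^D$ is null. This proves (b), and it proves (a) because $2^K>K(K+1)/2$.

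In case (c), the law of $X$ fixes all $\tilde f_i$ and all correlations between treatment noises, as in Appendix B. Rivals therefore range over the $K$-dimensional slice of $\mathcal C$ parametrised by $\tilde\rho$. The same argument applies with $K$ in place of $N$.

*Step 4: the converse.* Models with a given order have $N+(2^K-1)+2^K$ parameters. Observational data and $|D|$ joint arms are described by $2^{K+1}-1+|D|$ numbers. If $|D|<N$, the analytic map from parameters to data has a target of smaller dimension than its connected domain. It has constant rank on an open set of full measure. By the constant rank theorem, its fibres there have positive dimension, so no model in that set is identified.

For symmetric models, fix the $f_i$ and the correlations between treatment noises. The remaining $K+2^K$ parameters $(\rho,f_Y)$ affect the data through $2^K+|D|$ numbers. The same argument applies when $|D|<K$. ∎
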